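# A note on the sample size for conditional PAC-efficient reasoning with linear failure sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the impossibility of conditional PAC-efficient reasoning extends when the fast model is known to fail exactly on a halfspace through the origin of ℝ^d. The pointwise guarantee, at a fixed level α, must hold for every input distribution, while savings are measured on standard Gaussian inputs. As d grows, the critical number of calibration samples is Θ(d^{3/2}/log² d). Below this order, on average over the halfspace, no router does appreciably better than calling the fast model with probability α. Above it, an explicit router calls the fast model on nearly all safe inputs. If savings are required for only one prespecified halfspace, with validity still required for all, the critical number is Θ(d^{4/3}). Marginal guarantees need only O(d) samples.

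## 1 Introduction

A reasoning model is expensive to run, and many prompts can be answered as well by a cheaper one. PAC reasoning (Zeng et al., 2025) calibrates a router between the two models and bounds its failure probability on average over inputs. Zeng (2025) asked for the same bound at almost every input. Following Barber et al. (2021), that note argues that an unrestricted expert then forces the router to call the fast model with probability at most α. A later version, with B. Jing, states this conclusion at the inputs where the fast model fails. That version and Huang et al. (2026) recover savings by conditioning on sets of inputs.

One can instead keep the pointwise guarantee and restrict the expert. A very favorable restriction is that some linear score separates the failures of the fast model from its successes, without noise. The version-space rule of reliable learning (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010) then never errs. By the learning bound of Balcan and Long (2013), it becomes useful on Gaussian inputs after O(d^{3/2}) samples. A conditional PAC router may err with probability α at each input, so one might hope that O(d) samples suffice. We know of no earlier superlinear lower bound for this problem.

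Several neighboring problems have been studied. Jiang (2026) gives minimax rates for abstention when errors are averaged over inputs. Testable learning (Rubinfeld and Vasilyan, 2023; Diakonikolas et al., 2023) also pairs distribution-free soundness with Gaussian completeness, but it certifies an average error. Chen et al. (2026) study how to test whether the labels come from a halfspace at all.

In this note, we show that triviality persists, on inputs where the fast model is *correct*, up to order d^{3/2}/log² d samples. We construct a router showing that this order is exact. A correct but untrusted guess of the halfspace lowers the order to exactly d^{4/3}.

The lower bounds use hidden-direction distributions in the manner of Diakonikolas et al. (2017), and the main one also uses Lindeberg's replacement method. Pairing moment matching with a Chebyshev estimator follows the work on support size by Wu and Yang (2019) and Ferreira Pinto and Harms (2024). Here the polynomial must act on an unobserved margin, and its estimate must be trustworthy under every input distribution.

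## 2 Preliminaries

### 2.1 A router system with linear failures

Inputs lie in $\mathbb R^d$. The composite model $\hat f$ calls the expert $f$ when $g(x)=1$ and the fast model $\tilde f$ when $g(x)=0$. Its risk is $R(\hat f;x)=\mathbf 1\{g(x)=0\}\,\ell(\tilde f(x),f(x))$. We assume that, for an unknown unit vector $w$,
$$\mathbf 1\{\ell(\tilde f(x),f(x))>\epsilon\}=L_w(x):=\mathbf 1\{\langle w,x\rangle<0\}.$$
An input is *safe* if $L_w(x)=0$.

An algorithm $\mathcal A$ is a measurable, possibly randomized rule that computes $g(x)$ from $x$ and $\mathcal D_{\rm cal}=\{(X_i,L_w(X_i))\}_{i=1}^n$. The $X_i$ are independent with law $P_X$. For binary answers, 0–1 loss and $0<\epsilon<1$, observing $L_w(X_i)$ is equivalent to observing $f(X_i)$.

We write $\gamma$ for the standard Gaussian measure, and $\varphi,\bar\Phi$ for the standard normal density and tail. The *folded input* $Z=(1-2L_w(X))X$ always satisfies $\langle w,Z\rangle\ge0$. When $P_X=\gamma$, its law $G_w$ has density $2\cdot\mathbf 1\{\langle w,z\rangle\ge0\}$ with respect to $\gamma$. The letters $c,C$ denote positive absolute constants, and limits are taken as $d\to\infty$.

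### 2.2 PAC efficiency and usage

**Definition 1 (Conditional PAC efficiency for linear failures).** An algorithm is *valid* if, for every unit vector $w$, every $P_X$ and $P_X$-almost every $x$,
$$\mathbb P_{\mathcal D_{\rm cal}}\big(R(\hat f;x)>\epsilon\big)\le\alpha .$$

**Definition 2 (Usage).** With Gaussian calibration inputs and an independent Gaussian test input $X$, let
$$U(\mathcal A,w)=\mathbb P\big(g(X)=0\mid L_w(X)=0\big).$$

Ignoring the data and calling the fast model with probability $\alpha$ is valid and has usage $\alpha$. We ask how many samples it takes to do better.

## 3 The sample size for conditional PAC efficiency

Fix $\alpha,\eta\in(0,1)$. Both theorems hold for $d\ge d_0$, with positive constants $c_*,C_*,d_0$ that depend only on $\alpha$ and $\eta$.

**Theorem 3 (Unknown halfspace).**

(a) *If $n\le c_*d^{3/2}/\log^2d$, every valid algorithm has $\mathbb E_wU(\mathcal A,w)\le\alpha+\eta$, where $w$ is uniform on the sphere.*

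(b) *If $n\ge C_*d^{3/2}/\log^2d$, some valid algorithm has $U(\mathcal A,w)\ge1-\eta$ for every $w$.*

**Theorem 4 (Prespecified halfspace).** *Fix a unit vector $w_0$, on which the algorithm may depend.*

(a) *If $n\le c_*d^{4/3}$, every valid algorithm has $U(\mathcal A,w_0)\le\alpha+\eta$.*

(b) *If $n\ge C_*d^{4/3}$, some valid algorithm has $U(\mathcal A,w_0)\ge1-\eta$.*

**Remark 5.** The lower bounds use validity only for input distributions with densities. The routers satisfy the guarantee at every $x$, for arbitrary $P_X$. We make no claim about running time, and our $d_0$ is very large.

**Remark 6.** Weakening either requirement in Definition 1 reduces the sample size to $O_{\alpha,\eta}(d)$. For a marginal guarantee, the predictor of Haussler et al. (1994) has error at most $d/(n+1)$ under every $P_X$.

For a pointwise guarantee under $\gamma$ alone, take a rotation-equivariant unit vector $v$ consistent with the data. Its component orthogonal to $w$ has uniform direction and, with high probability, length $O(d/n)$ (see Section 3.2). By Chebyshev's inequality, it suffices to call the fast model when $\langle v,x\rangle>C_\alpha\sqrt d\,|x|/n$.

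### 3.1 Lower bounds

Call a law $Q$ *adverse for $x$* if it has a density and is supported on $\{z:\langle w',z\rangle\ge0\}$ for some $w'$ with $\langle w',x\rangle<0$. Multiply $Z\sim Q$ by a fair sign, and label the result 1 when the sign is negative. This produces an example labeled by $L_{w'}$. The same operation turns $G_w$ into a Gaussian example labeled by $L_w$.

Let $x$ lie outside the null set of Lemma 7. If $\mathbb P$ is a mixture of laws $G_w^n$, and $\mathbb Q$ is a mixture of laws $Q^n$ with $Q$ adverse for $x$, it follows that
$$\mathbb P(g(x)=0)\le\alpha+\mathrm{TV}(\mathbb P,\mathbb Q).\tag{1}$$
An algorithm can ignore samples, so we take $n$ to be the largest integer allowed.

*Proof of Theorem 3(a).* Put $\lambda=c_1d/n$ and $k=\lceil20\log d\rceil$, where $c_1$ is a small absolute constant. Fix $x\neq0$ outside the null set and let $\xi=x/|x|$. A uniform $w$, conditioned on $x$ being safe, can be generated as
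$$w\propto v+\lambda u+\theta\xi .$$
Here $(v,u)$ is a uniform orthonormal pair in $\xi^\perp$, and $\theta>0$ is independent of it. Choose $A=A(\eta)$ with $\mathbb P(\theta>A/\sqrt d)\le\eta/2$.

Fix $v$ and $\theta\le A/\sqrt d$. It suffices to find $\mathbb Q$ as in (1) with $\mathrm{TV}(\mathbb E_uG_w^n,\mathbb Q)=o(1)$, uniformly. Averaging over $v,\theta$ and $x$ then gives the theorem.

*Step 1: moving the boundary.* Write
$$z_1=\langle v,z\rangle,\quad z_2=\langle\xi,z\rangle,\quad t=\langle u,z\rangle,\quad a=-(z_1+\theta z_2)/\lambda .$$
Under $\gamma$, the variable $a$ is independent of $t$ and has density at most $\lambda$. The $\gamma$-density of $G_w$ is $F_u=2\cdot\mathbf 1\{t\ge a\}$.

Take $\delta=c_2k^{-3/2}$ and $\Delta$ from Lemma 8, and set
$$\Delta_u(z)=\Delta(a,t),\qquad F_u'=F_u+2\Delta_u .$$
This is a probability density with $0\le F_u'\le2F_u$. It vanishes when $|a|\le\sqrt k$ and $t<a+\delta$.

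Let $w'\propto v+\lambda u-\theta\xi$, so that $\langle w',x\rangle<0$. The sign of $\langle w',z\rangle$ is that of $\lambda(t-a)-2\theta z_2$. For small $c_*$ we have
$$n\le \frac{c_1c_2\,d^{3/2}}{2Ak^2},\qquad\text{and hence}\qquad 2\theta\sqrt k\le\lambda\delta .$$
A point with $F_u'(z)>0$ and $\langle w',z\rangle<0$ must therefore have $|z_2|>\sqrt k$ or $|t|>\sqrt k-1$. These points have $F_u'$-mass at most $16\bar\Phi(\sqrt k-1)=o(1/n)$. Conditioning them away gives an adverse law and changes the $n$-fold product by $o(1)$ in total variation.

*Step 2: replacing one sample.* Let $\mathbb H_i$ be the mixture over $u$ of $i$ draws from $F_u'$ followed by $n-i$ draws from $F_u$. It remains to show that $\mathrm{TV}(\mathbb H_0,\mathbb H_n)=o(1)$.

Let $D$ consist of all samples except the $i$th. Let $u,u'$ be independent draws from the posterior given $D$, and put $\rho=\langle u,u'\rangle$. Then
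$$\mathrm{TV}(\mathbb H_{i-1},\mathbb H_i)=\mathbb E\big\|\mathbb E[\Delta_u\mid D]\big\|_{L^1(\gamma)}\le\big(\mathbb E\langle\Delta_u,\Delta_{u'}\rangle_{L^2(\gamma)}\big)^{1/2}\le\big(\mathbb E|\rho|^{k+1}\big)^{1/2}.\tag{2}$$
For the last inequality, expand $\Delta(a,\cdot)$ in orthonormal Hermite polynomials. The coefficients of degree at most $k$ vanish, and the squared coefficients sum to at most 1. The degree-$j$ polynomials of two standard normals with correlation $\rho$ have inner product $\rho^j$.

*Step 3: the posterior overlap.* Let $\Lambda_u(D)$ be the density of $D$ given $u$ with respect to $\gamma^{n-1}$. Write $\mathbb E_0$ and $\mathbb P_0$ for independent draws $u,u'$ from the prior, and put
$$\Lambda=\mathbb E_0\Lambda_u,\qquad H=\mathbb E_0\big[\mathbf 1\{|\rho|>1/2\}\Lambda_u\Lambda_{u'}\big]\le\Lambda^2 .$$
For posterior draws, $\mathbb P(|\rho|>1/2)=\int H/\Lambda\le\int\sqrt H$.

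Let $F_*=2\min(1,e^{-a})$. For $F\in\{F_u,F_u'\}$, the ratio $F^2/F_*$ is at most $2+6|\Delta_u|$ on $\{a\le0\}$. It is at most $8e^a\mathbf 1\{t\ge a\}$ on $\{a>0\}$. Lemma 8(iii) and the density bound for $a$ give
$$\int F_*\,d\gamma\le1+C\lambda,\qquad\int F^2/F_*\,d\gamma\le1+C\lambda .$$
Two applications of Cauchy–Schwarz now yield
$$\int\sqrt H\le\Big(\int F_*^{\otimes(n-1)}\Big)^{1/2}\Big(\int \frac{H}{F_*^{\otimes(n-1)}}\Big)^{1/2}\le(1+C\lambda)^n\,\mathbb P_0(|\rho|>1/2)^{1/2}.$$
The spherical cap bound gives $\mathbb P_0(|\rho|>1/2)\le2e^{-(d-2)/8}$. Since $n\lambda=c_1d$, the right side is at most $2e^{-d/32}$ for small $c_1$. Summing (2) over $i$,
$$\mathrm{TV}(\mathbb H_0,\mathbb H_n)\le n\big(2^{-k}+2e^{-d/32}\big)^{1/2}=o(1).\qquad\square$$

*Proof of Theorem 4(a).* Put $v=w_0$ and $\theta=A/\sqrt d$. For large $A=A(\eta)$, all but an $\eta/2$ fraction of safe inputs have the form $x=x_1v+x_2\xi$, with $\xi\perp v$ a unit vector and $0\le x_1<\theta x_2$. Fix such an $x$ outside the null set.

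Let $\lambda=c_3d/n$, with $c_3=c_3(\eta)$ small. Let $u$ be a uniform unit vector in $\{v,\xi\}^\perp$, and define $z_1,z_2,t$ as before. Set
$$s=\frac{z_1}{2\lambda},\qquad\mu=\Big(\frac{\theta z_2}\lambda-s\Big)_+\mathbf 1\{z_2\le\lambda/\theta\}.$$
Under $G_v$, the variable $s\ge0$ has density at most $2\lambda$. Integrating first over $s$ gives $\mathbb E\mu^2\le\theta^3/\lambda^2$.

Obtain $Q_u$ from $G_v$ by changing only the law of $t$ given $(z_1,z_2)$. The new law is that of $\mu$ plus a standard normal conditioned on $[-s,s]$. Then $z_1+\lambda t-\theta z_2\ge0$ unless $z_2>\lambda/\theta$. Since $\lambda/\theta$ has order $d^{1/6}$, the exception has probability $o(1/n)$. Removing it makes $Q_u$ adverse for $x$, with $w'\propto v+\lambda u-\theta\xi$.

Given $(z_1,z_2)$, let $b_j$ be the orthonormal Hermite coefficients of $dQ_u/dG_v$ as a function of $t$. Thus $b_0=1$ and $b_1=\mu$. If $s>1$, then $\mu=0$ and $\sum_{j\ge2}b_j^2\le Ce^{-s^2/2}$.

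If $s\le1$, the law of $t$ is supported in $[-2,2]$ and $\sum_j b_j^2\le C/s$. Mehler's kernel with parameter $r\in[0,1)$ is at most $e^2(1-r^2)^{-1/2}$ on $[-2,2]^2$, so the same bound holds for $\sum_jb_j^2r^j$. Taking $r=\max(|\rho|,1/2)$ gives
$$\sum_{j\ge2}b_j^2|\rho|^j\le C\rho^2\min\{1/s,(1-\rho^2)^{-1/2}\}.$$
Integrating over $(z_1,z_2)$, with $\rho=\langle u,u'\rangle$, we obtain
$$\int\frac{dQ_u}{dG_v}\frac{dQ_{u'}}{dG_v}\,dG_v\le1+\frac{\theta^3}{\lambda^2}|\rho|+C\lambda\log\frac1{1-\rho^2}.$$
If $c_*\le c_3/A$, then $n\theta^3/\lambda^2\le c_3\sqrt d$. For independent uniform $u,u'$, therefore,
$$1+\chi^2\big(\mathbb E_uQ_u^n\,\|\,G_v^n\big)\le\mathbb E\big[e^{c_3\sqrt d|\rho|}(1-\rho^2)^{-Cc_3d}\big].$$
The density of $\rho$ is proportional to $(1-\rho^2)^{(d-5)/2}$. When $Cc_3<1/4$, dominated convergence shows that the right side tends to $\mathbb E\exp(c_3|Y|+Cc_3Y^2)$, where $Y$ is standard normal. For small $c_3$ this is below $1+\eta^2/2$. Now apply $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and (1). $\square$

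### 3.2 Matching routers

Both routers split the folded sample into at most six blocks of size $N$. Let $P$ be the law of $Z$, and put $\lambda=C_0d/N$ for a large absolute constant $C_0\ge2$.

Balcan and Long (2013) prove the following for centered log-concave inputs, $d\ge4$ and $\varepsilon'<1/4$. With probability at least $1-\delta'$, any homogeneous halfspace consistent with $C(d+\log(1/\delta'))/\varepsilon'$ examples has error at most $\varepsilon'$. Under $\gamma$, the error is the angle divided by $\pi$.

Let $\mathcal V$ be the set of unit vectors having nonnegative inner product with every folded sample in the first block. For Gaussian inputs, $\mathcal V$ lies within distance $\lambda/2$ of $w$ with probability at least $1-e^{-d}$.

**The pilot.** Choose $v\in\mathcal V$ measurably for Theorem 3, and take $v=w_0$ for Theorem 4. If some member of $\mathcal V$ is farther than $\lambda$ from $v$, send every input to the expert. Otherwise $|w-v|\le\lambda$ whatever $P_X$ is, because $w\in\mathcal V$. From now on we condition on a first block that passes this check.

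**The decision.** Write $x=x_1v+x_2\xi$, with $x_2\ge0$ and $\xi\perp v$ a unit vector. Call the fast model if $x_1\ge2\theta x_2$ and a test depending on $\xi$ passes. The test and $\theta$ are specified below.

An unsafe $x$ with $x_1\ge2\theta x_2$ has $\langle w,\xi\rangle<-\theta$. So the router is valid if, for every $P$,
$$\langle w,\xi\rangle<-\theta\quad\Longrightarrow\quad\mathbb P(\text{the test passes})\le\alpha.\tag{3}$$
For a Gaussian test input, $\xi$ is uniform on the unit sphere of $v^\perp$. The probability that this input is safe and has $x_1<2\theta x_2$ is at most $\lambda+\theta\sqrt d$. Hence
$$1-U\le2\,\mathbb P(\text{the test fails})+2\theta\sqrt d+o(1).\tag{4}$$

**The certificate.** Let $\Pi$ be the projection onto $\{v,\xi\}^\perp$, and put $\Psi z=\Pi z+\lambda^{-1}\langle v,z\rangle v$. The vector $b=\langle w,v\rangle v+\Pi w/\lambda$ has norm at most 2, and
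$$0\le\langle w,Z\rangle=\lambda\langle b,\Psi Z\rangle+\langle w,\xi\rangle\langle\xi,Z\rangle .$$
Thus, for $K>0$ and every bounded weight $\omega\ge0$ with bounded support in $\{\langle\xi,z\rangle\ge K\}$,
$$\langle w,\xi\rangle<-\theta\quad\Longrightarrow\quad\big|\mathbb E[\omega(Z)\Psi Z]\big|\ge\frac{\theta K}{2\lambda}\,\mathbb E\omega(Z).\tag{5}$$
Each test tries to refute this inequality for one weight.

*Proof of Theorem 4(b).* Put $N=\lceil Bd^{4/3}\rceil$, $\vartheta=d^{5/6}/N$ and $\theta=A\vartheta$. Define
$$\omega(z)=\mathbf 1\{|\langle v,z\rangle|\le\vartheta,\ \langle\xi,z\rangle\ge1,\ |z|\le2\sqrt d\},\qquad Y=\omega(Z)\Psi Z .$$
Then $|Y|\le3\sqrt d$. Let $\hat\mu$ be the upper confidence bound for $|\mathbb EY|$ from Lemma 9, computed on two new blocks. The test passes if the mean of $\omega$ on another block is at least $\vartheta/20$ and $\hat\mu<\theta\vartheta/(80\lambda)$.

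Suppose $\langle w,\xi\rangle<-\theta$. If $\mathbb E\omega<\vartheta/40$, the first condition has probability $O(1/(N\vartheta))=o(1)$ by Chebyshev's inequality. Otherwise (5) gives $|\mathbb EY|\ge\theta\vartheta/(80\lambda)$, and the second condition has probability at most $\alpha$. This proves (3).

Under $G_v$, we have $\mathbb E\omega\ge\vartheta/10$, so the first condition holds with probability $1-o(1)$. Symmetry in $\Pi Z$ gives $|\mathbb EY|\le\vartheta^2/\lambda$ and $\|\mathbb EYY^\top\|_F\le\vartheta\sqrt d$. Each of $\vartheta^4/\lambda^2$, $\vartheta\sqrt d/N$ and $d/N^2$ is at most $\vartheta^2d^{-1/3}=C_0^2\vartheta^4/\lambda^2$.

By Lemma 9 and Markov's inequality, $\hat\mu\le C_{\alpha,\eta}\vartheta^2/\lambda$ with probability at least $1-\eta/8$. Take $A>80C_{\alpha,\eta}$. Since $\theta\sqrt d\le A/B$, (4) finishes the proof for large $B$. $\square$

When $w$ is unknown, the pilot locates the boundary only to precision $\lambda$. We build a weight concentrated in a thinner layer around the true boundary. The router cannot evaluate this weight, but it can estimate it without bias.

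*Proof of Theorem 3(b).* Put
$$N=\Big\lceil \frac{Bd^{3/2}}{\log^2d}\Big\rceil,\quad J=\Big\lfloor\frac{\log d}{1000}\Big\rfloor,\quad k=4J,\quad m=\lfloor N/k\rfloor,\quad h=4\lambda\sqrt k,\quad\tau=d^{-1/20}.$$
Note that $6^k\le d^{1/100}$. Let $S=\{z:\langle v,z\rangle\le\lambda,\ \sqrt d/2\le|z|\le2\sqrt d\}$.

*Step 1: a regularity check.* Call $P$ *regular* if $\|\mathbb E[ZZ^\top\mathbf 1_S(Z)]\|_{\rm op}\le\lambda\log d$. On the second block, check that
$$\Big\|\sum_iZ_iZ_i^\top\mathbf 1_S(Z_i)\Big\|_{\rm op}\le d\log d .$$
If $P$ is not regular, consider this quadratic form at a top eigenvector of the population matrix. It has mean $\mu>2d\log d$ and variance at most $4d\mu$. So the check passes with probability at most $8/\log d$.

Under $G_w$, membership in $S$ forces $0\le\langle w,Z\rangle\le2\lambda(1+|t'|)$, where $t'$ is a standard normal coordinate orthogonal to $w$. The population matrix therefore has norm $O(\lambda)$, and $P$ is regular.

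The matrix Chernoff bound (Tropp, 2012) applies to independent positive semidefinite $d\times d$ matrices of norm at most $b$ whose expected sum has norm at most $\mu$. It states that their sum has norm at least $t\ge e\mu$ with probability at most $d(e\mu/t)^{t/b}$. With $b=4d$, $\mu=O(d)$ and $t=d\log d$, the check passes under $G_w$ with probability $1-o(1)$.

*Step 2: the weight.* Let $V(z)=\sqrt{2\pi}\,z\,\mathbf 1\{z\in S,\langle v,z\rangle<0\}$. From a batch of $m$ samples, form the averaged perceptron update $W$, and define $y$ by
$$W=v+\frac1m\sum_{i=1}^mV(Z_i),\qquad y(z)=\mathbb E\sin\big(\langle W,z\rangle/h\big).$$
With $T_J$ the Chebyshev polynomial, let
$$p(y)=\Big(\frac{1-T_J(1-2y)}{2J^2y}\Big)^4=\sum_{j\le k}p_jy^j .$$
This polynomial is nonnegative. The coefficients of $T_J(1-2y)$ alternate in sign and $T_J(3)\le6^J$, so $\sum_j|p_j|\le6^k$. The identity $p(\sin^2\phi)=(\sin J\phi/(J\sin\phi))^8$ gives
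$$p\ge(2/\pi)^8\ \text{ on }[0,J^{-2}],\qquad p(y)\le\min\{1,(J^2y)^{-4}\}\ \text{ on }[0,1].\tag{6}$$
Set $q(z)=p(y(z))$ and
$$\omega_0(z)=\Big(1-\frac{|\langle v,z\rangle|}\lambda\Big)_+\mathbf 1\{\langle\xi,z\rangle\ge\sqrt k\}\,\mathbf 1_S(z),\qquad d\nu=\lambda^{-1}\omega_0\,dP .$$
We apply (5) to the weight $q\omega_0$. The relevant moments are
$$M_0=\int q\,d\nu,\qquad M_1=\int q(z)\,\Psi z\,d\nu .$$

*Step 3: the test.* The third block supplies independent copies $W_1,\dots,W_k$ of $W$. The function
$$\hat q(z)=\sum_jp_j\prod_{i=1}^j\sin\big(\langle W_i,z\rangle/h\big)$$
satisfies $\mathbb E\hat q=q$ and $|\hat q|\le6^k$ under every $P$. Let $\hat M_0$ and $\hat M_1$ be the averages of $\lambda^{-1}\hat q(Z)\omega_0(Z)$ and $\lambda^{-1}\hat q(Z)\omega_0(Z)\Psi Z$ over the fourth block. The last two blocks give an independent copy $\hat M_1'$ of $\hat M_1$.

Take $C_1$ from Lemma 11 and put $\theta=4C_1\lambda/k^2$. The test passes if the regularity check passes, $\hat M_0>\tau$, and
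$$\langle\hat M_1,\hat M_1'\rangle+\tau<4C_1^2k^{-3}(\hat M_0-\tau)^2 .$$

Suppose $\langle w,\xi\rangle<-\theta$. Then (5) gives $|M_1|\ge2C_1k^{-3/2}M_0$. For regular $P$, the test cannot pass on the event of Lemma 10. Step 1 handles all other $P$. The passing probability is thus $o(1)$ uniformly, which proves (3).

Now let $P=G_w$. A uniform $\xi$ satisfies the hypothesis of Lemma 11 with probability $1-o(1)$. That lemma gives $|M_1|^2\le C_1^2k^{-3}M_0^2$ and $\tau=o(k^{-3}M_0^2)$. By Step 1 and Lemma 10, the test passes with probability $1-o(1)$. Finally $\theta\sqrt d=O(1/B)$, so (4) gives $U\ge1-\eta$ for large $B$. $\square$

## 4 Conclusion

A noiseless linear description of the fast model's failures makes conditional PAC efficiency attainable on Gaussian inputs, at a cost superlinear in the dimension. The impossibility phenomenon extends to order $d^{3/2}/\log^2d$ samples and no further. Even a router handed the correct halfspace needs order $d^{4/3}$ samples before it can rely on it. By Remark 6, the extra cost arises only when the guarantee is both pointwise and distribution-free.

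## A Technical Lemmas

**Lemma 7 (A common null set).** *For a valid algorithm, there is a Lebesgue null set outside which the following holds. For every $P_X$ with a density and every $w$ with $\langle w,x\rangle<0$, we have $\mathbb P(g(x)=0)\le\alpha$.*

*Proof.* Take a countable $L^1$-dense family of strictly positive probability densities and a countable dense set of unit vectors. Remove the exceptional sets of all these pairs. The law of $\mathcal D_{\rm cal}$ is continuous in total variation as a function of the density and $w$, and the condition $\langle w,x\rangle<0$ is open in $w$. The bound therefore passes to limits. $\square$

**Lemma 8 (Moving an endpoint while keeping moments).** *There is an absolute $c_2\in(0,1/4)$ with the following property. For $k\ge1$ and $\delta=c_2k^{-3/2}$, there is a measurable $\Delta:\mathbb R^2\to[-1,1]$ that vanishes when $|a|>\sqrt k$ or $t<a$. For almost every $|a|\le\sqrt k$, it satisfies:*

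(i) *$\Delta(a,t)=-1$ for $a\le t<a+\delta$;*

(ii) *$\int\Delta(a,t)\,t^j\varphi(t)\,dt=0$ for $0\le j\le k$;*

(iii) *$\int|\Delta(a,t)|\varphi(t)\,dt\le2\bar\Phi(|a|)$.*

*Proof.* For $0\le r\le\sqrt k$, put $\psi_a(r)=\varphi(|a|+r)$. Then $\psi_a(r)\le\varphi(a+r)$, and $\varphi(a+r)\le2\psi_a(r)$ when $r\le\delta$.

On $[0,2k]$, the Taylor polynomial of $e^{-y}$ of degree $15k-1$ has error at most $(2e/15)^{15k}\le e^{-2k}/2$. So $\psi_a$ is within a factor 2 of a polynomial of degree at most $30k$.

For a polynomial $Q$ of degree at most $D$ on an interval $I$, the Markov brothers' inequality states that $\|Q'\|_\infty\le2D^2\|Q\|_\infty/|I|$. Integrating near a maximum of $|Q|$ gives $\|Q\|_\infty\le8D^2|I|^{-1}\int_I|Q|$. Hence every polynomial $Q$ of degree at most $k$ satisfies
$$\sup_{[0,\sqrt k]}|Q|\psi_a\le Ck^{3/2}\int_0^{\sqrt k}|Q|\psi_a .$$
For small $c_2$, at most a third of this integral comes from $[0,\delta]$. Therefore
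$$\Big|\int_0^\delta Q(r)\varphi(a+r)\,dr\Big|\le\int_\delta^{\sqrt k}|Q|\psi_a .$$

Integrate this inequality over $a$, allowing the coefficients of $Q$ to be bounded measurable functions of $a$. The Hahn–Banach theorem in $L^1(\psi_a(r)\,da\,dr)$ gives a measurable $b$ with $|b|\le1$ such that
$$\int_\delta^{\sqrt k}b(a,r)r^j\psi_a(r)\,dr=\int_0^\delta r^j\varphi(a+r)\,dr$$
for all $j\le k$ and almost every $a$. For $|a|\le\sqrt k$, define $\Delta(a,a+r)$ to be $-1$ on $[0,\delta)$ and $b(a,r)\psi_a(r)/\varphi(a+r)$ on $[\delta,\sqrt k]$. Set it to zero elsewhere. Properties (i) and (ii) hold by construction, and (iii) follows from $|\Delta(a,a+r)|\varphi(a+r)\le2\psi_a(r)$. $\square$

**Lemma 9 (A confidence bound for a mean).** *Let $|Y|\le b$, $\mu=|\mathbb EY|$ and $F=\|\mathbb EYY^\top\|_F$. From $b$ and $2N$ independent copies of $Y$, one can compute $\hat\mu$ with*
$$\mathbb P(\hat\mu\ge\mu)\ge1-\alpha,\qquad\mathbb E\hat\mu^2\le C_\alpha\big(\mu^2+F/N+b^2/N^2\big).$$

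*Proof.* Let $S_r=N^{-2}\sum_{i,j\le N}\langle Y_i,Y_j'\rangle^r$. Then $\mathbb ES_1=\mu^2$ and $\mathbb ES_2=F^2$. Only terms sharing an index are correlated, so
$$\operatorname{Var}S_1\le\frac{F^2}{N^2}+\frac{2F\mu^2}N,\qquad\operatorname{Var}S_2\le\frac{b^4F^2}{N^2}+\frac{2b^2F^3}N .$$
By Chebyshev's and Young's inequalities, with probability at least $1-\alpha$ we have both
$$\mu^2\le2S_1+C_\alpha F/N,\qquad F^2\le2S_2+C_\alpha b^4/N^2 .$$
Take $\hat\mu^2=2|S_1|+C_\alpha'(\sqrt{S_2}/N+b^2/N^2)$. The bound on its expectation follows from $\mathbb E|S_1|\le2\mu^2+2F/N$ and $\mathbb E\sqrt{S_2}\le F$. $\square$

The last two lemmas use the notation of the proof of Theorem 3(b).

**Lemma 10 (Accuracy).** *Uniformly over $v$, $\xi$ and regular $P$, with probability $1-o(1)$,*
$$|\hat M_0-M_0|\le\tau,\qquad\big|\langle\hat M_1,\hat M_1'\rangle-|M_1|^2\big|\le\tau .$$

*Proof.* Let $\tilde O$ hide powers of $\log d$. Taking a trace in the definition of regularity gives $P(S)\le4\lambda\log d$. Thus $\int\psi^2d\nu=\tilde O(1)$ whenever $\psi$ is $1$, $\langle b,z\rangle$ or $\langle b,\Psi z\rangle$ for a unit vector $b$. For $V=V(Z)$, we also have
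$$\|\operatorname{Cov}V\|_F=\tilde O(\lambda\sqrt d),\qquad\mathbb E|V|^3=\tilde O(\lambda d^{3/2}),\qquad m\lambda=O(d),\qquad (mh)^{-1}=\tilde O(1/d).$$

Let $\Gamma(z,z')$ be the covariance of $\sin(\langle W,z\rangle/h)$ and $\sin(\langle W,z'\rangle/h)$. Put $a=\langle V,z\rangle/(mh)$ and $a'=\langle V,z'\rangle/(mh)$. Write the sines as exponentials, and use $|\zeta_1^m-\zeta_2^m|\le m|\zeta_1-\zeta_2|$ on the unit disc. This gives
$$|\Gamma|\le m\max_\pm\big|\mathbb Ee^{i(a\pm a')}-\mathbb Ee^{ia}\,\mathbb Ee^{\pm ia'}\big| .$$
Since $|e^{ia}-1|\le|a|$ and $|e^{ia}-1-ia|\le a^2/2$,
$$|\Gamma|\le m\Big(|\operatorname{Cov}(a,a')|+\mathbb E\big[a^2|a'|+|a|a'^2\big]+\mathbb Ea^2\,\mathbb E|a'|+\mathbb E|a|\,\mathbb Ea'^2\Big).$$
Integrate over $z$ and $z'$. Use Cauchy–Schwarz for the first term, and hold $V$ fixed in the others. We obtain
$$\iint|\Gamma|\,d\nu\,d\nu=\tilde O\Big(\frac{m\|\operatorname{Cov}V\|_F}{(mh)^2}+\frac{m\,\mathbb E|V|^3}{(mh)^3}\Big)=\tilde O(d^{-1/2}).$$
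As $|\Gamma|\le1$, the same bound holds for $\iint\Gamma^2\,d\nu\,d\nu$.

By independence of the batches, a product of sines in $\hat q(z)$ and one in $\hat q(z')$ have covariance at most $k|\Gamma(z,z')|$ in absolute value. Hence $|\operatorname{Cov}(\hat q(z),\hat q(z'))|\le k36^k|\Gamma(z,z')|$. For each $\psi$ above, Cauchy–Schwarz gives
$$\operatorname{Var}\int\hat q\psi\,d\nu=36^k\tilde O(d^{-1/4}).$$
Sampling the fourth block adds variance at most $36^k(N\lambda)^{-1}\int\psi^2d\nu=36^k\tilde O(1/d)$. Therefore $\operatorname{Var}\hat M_0$ and $\|\operatorname{Cov}\hat M_1\|_{\rm op}$ are both $36^k\tilde O(d^{-1/4})$.

Testing against unit vectors gives $|\int\hat q\,\Psi z\,d\nu|=6^k\tilde O(1)$. Adding the sampling variances of the $d$ coordinates yields $\mathbb E|\hat M_1|^2=36^k\tilde O(1)$. By independence, $\langle\hat M_1,\hat M_1'\rangle$ has mean $|M_1|^2$ and variance at most
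$$2\|\operatorname{Cov}\hat M_1\|_{\rm op}\,\mathbb E|\hat M_1|^2=6^{4k}\tilde O(d^{-1/4})=O(d^{-1/5}).$$
Chebyshev's inequality completes the proof. $\square$

**Lemma 11 (The weight under Gaussian inputs).** *Let $P=G_w$ and $|w-v|\le\lambda$. Write $w=v\cos\beta+u\sin\beta$, where $\beta$ is the angle between $w$ and $v$, and $u\perp v$ is a unit vector. If $|\langle u,\xi\rangle|\le d^{-1/4}$ and $d$ is large, then*
$$M_0\ge d^{-1/200},\qquad|M_1|\le C_1k^{-3/2}M_0$$
*for an absolute constant $C_1$.*

*Proof.* *Step 1: the function $y$.* Remove the restriction on $|z|$ from $V$, and call the resulting update $W^\circ$. It equals $W$ except with probability $e^{-cd}$. We have $\mathbb EZ=\sqrt{2/\pi}\,w$ and $\mathbb E[\operatorname{sign}(\langle v,Z\rangle)Z]=\sqrt{2/\pi}\,v$. Subtracting shows that $\mathbb EW^\circ=w$.

Use the subscripts $\parallel$ and $\perp$ for components in and orthogonal to $\operatorname{span}(v,u)$. The number $I$ of nonzero summands in $W^\circ$ is binomial with parameters $m$ and $\beta/\pi$. Polar coordinates in the plane give $\mathbb E|W^\circ_\parallel-w|^2\le4\beta/m$. Given the planar components of the batch, $W_\perp^\circ$ is a centered isotropic Gaussian with coordinate variance $2\pi I/m^2$. With $\Xi=\pi Id/(mh)^2$, it follows that
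$$y(z)=\mathbb E\big[\sin(\langle W^\circ_\parallel,z\rangle/h)\,e^{-\Xi|z_\perp|^2/d}\big]+O(e^{-cd}).$$
Since $\beta\le2\lambda$ and $mh^2\ge8C_0d\lambda$, we have $\mathbb E\Xi\le1/2$ and $4\beta/(mh^2)\le1/d$. Thus $\kappa=\mathbb Ee^{-\Xi}$ lies in $[1/2,1]$, and
$$\big|y(z)-\kappa\sin(\langle w,z\rangle/h)\big|\le\frac{|z_\parallel|}{\sqrt d}+\Big|\frac{|z_\perp|^2}d-1\Big|+O(e^{-cd}).\tag{7}$$

*Step 2: reduction to two dimensions.* Put
$$s=\langle v,z\rangle/\lambda,\qquad t=\langle u,z\rangle,\qquad r=\langle w,z\rangle/\lambda=s\cos\beta+\sigma t,$$
where $\sigma=\lambda^{-1}\sin\beta\in[0,1]$. With $\chi(s)=(1-|s|)_+\varphi(\lambda s)$, define
$$d\nu_0=\lambda^{-1}(1-|s|)_+\,dG_w=2\chi(s)\mathbf 1\{r\ge0\}\,ds\,d\gamma_{v^\perp}.$$
Let $\xi_0$ be the normalized projection of $\xi$ onto $\{v,u\}^\perp$, so that $|\xi-\xi_0|=O(d^{-1/4})$. Define
$$p_*(r)=p\big(\kappa\sin(r/(4\sqrt k))\big),\qquad q_0(z)=p_*(r)\,\mathbf 1\{\langle\xi_0,z\rangle\ge\sqrt k\}.$$

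The right side of (7) has $L^2(\nu_0)$ norm $O(d^{-1/2})$. On $[-1,1]$, the polynomial $p$ is bounded by $6^k$ and is $k6^k$-Lipschitz. The threshold events for $\xi$ and $\xi_0$ differ on a set of $\nu_0$-mass $O(d^{-1/4})$. To see this, condition on $\langle\xi-\xi_0,z\rangle$, which is independent of $\langle\xi+\xi_0,z\rangle$ under $\gamma_{v^\perp}$. Also $\nu_0(S^c)\le e^{-cd}$. Together these facts give
$$\big\|q\,\mathbf 1\{\langle\xi,z\rangle\ge\sqrt k\}\mathbf 1_S-q_0\big\|_{L^2(\nu_0)}=O(k6^kd^{-1/8})=O(d^{-1/10}).$$

The functions $1$ and $\langle b,\Psi z\rangle$, for unit $b$, have uniformly bounded $L^2(\nu_0)$ norms. Coordinates orthogonal to $v,u,\xi_0$ integrate to zero against $q_0\,d\nu_0$. Moreover $|\Pi\xi_0|=O(d^{-1/4})$ and $s=(r-\sigma t)/\cos\beta$. Hence
$$M_0=\int q_0\,d\nu_0+O(d^{-1/10}),\qquad|M_1|\le C\int q_0r\,d\nu_0+C\Big|\int q_0t\,d\nu_0\Big|+O(d^{-1/10}).\tag{8}$$

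*Step 3: the width of the layer.* Let $D_j(r)=\int t^j\chi\big((r-\sigma t)/\cos\beta\big)\varphi(t)\,dt$. Changing variables from $s$ to $r$ gives
$$\int q_0\,r^lt^j\,d\nu_0=\frac{2\bar\Phi(\sqrt k)}{\cos\beta}\int_0^\infty p_*(r)\,r^lD_j(r)\,dr .$$
We have $D_0\le1$ everywhere and $D_0\ge c$ on $[0,1/4]$. Since $\chi$ is even and Lipschitz, $D_1(0)=0$ and $|D_1(r)|\le Cr$.

Put $r_0=4\sqrt k/J^2=64k^{-3/2}$. By (6), $p_*\ge c$ on $[0,r_0]$, and $p_*(r)\le\min\{1,(4r_0/r)^4\}$ on $[0,4\sqrt k]$. Therefore
$$\int_0^\infty p_*D_0\,dr\ge cr_0,\qquad\int_0^{4\sqrt k}p_*\,(rD_0+|D_1|)\,dr\le Cr_0^2 .$$
If $r>4\sqrt k$ and $|s|\le1$, then $t\ge r-1\ge3\sqrt k$. So the remaining range adds at most $C6^ke^{-9k/2}=o(r_0^2)$ to the second integral.

Finally, $k\le(\log d)/250$ gives $\bar\Phi(\sqrt k)\,r_0\ge d^{-1/400}$ for large $d$. The error terms in (8) are therefore negligible, and both claims follow. $\square$
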